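# Interventional Representation Identification by Factoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning asks when the latent factors behind observed data can be recovered. Ahuja, Mahajan, Wang and Bengio (2023) proved that, under a full-rank polynomial decoder, one *do* intervention per latent identifies the latents up to permutation, shift and scaling. Their proof first identifies the whole representation up to an affine map. Is that step needed? We show that it is not. A learned coordinate that vanishes under $do(z_i=0)$ is divisible by $z_i$, and the decoder's degree leaves no room for a second factor. The resulting proof uses only a dimension count and the fact that a polynomial vanishing on an open set is zero. It also removes the non-collapse constraint on the encoder. We further give short proofs of the companion theorems on affine identification, imperfect interventions and independent support.

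## 1. Introduction

An autoencoder can reconstruct its input perfectly while entangling the factors that generated it. Ahuja et al. (2023) showed that interventional data can remove this ambiguity, whatever the causal graph of the latents. Their main result, Theorem 5.3, concerns polynomial decoders. It says that a learned coordinate which is constant under a *do* intervention equals the intervened latent up to shift and scaling.

Their argument has two stages. The first shows that the learned representation is an invertible affine function of the true one. The second uses the intervention to eliminate entries of that affine map. *Can the intervention be used directly?* It can, if we read it algebraically: the interventional data lie on a hyperplane, and a polynomial that vanishes on a hyperplane is divisible by its equation.

**Contributions.** We prove all four numbered theorems in the main text of Ahuja et al. (2023), and keep their numbers.

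- ***do* interventions.** We prove Theorem 5.3 by factoring, without affine identification. The whole proof consists of Fact (V), the Basis Lemma and the three steps that open Appendix A.2. Factoring also applies to a class of models in which affine identification is false (Theorem 5.4).
- **Perfect & imperfect interventions.** We derive block affine identification (Theorem 5.8) from the equality case of the triangle inequality. This replaces an analysis of sign cases near the boundary of the support.
- **Observational data.** Affine identification (Theorem 4.4) and identification from independent support (Theorem 6.3) take a few further lines each.

Table 1 compares the two proofs of the main theorem. We do not treat the sparse and approximate variants in the appendix of Ahuja et al. (2023).

*Table 1. Ingredients in the proof of Theorem 5.3.*

| Ingredient | Ahuja et al. (2023) | This paper |
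|---|---|---|
| Affine identification | Theorem 4.4 | Not used |
| Degree of a general product | Lemma A.2, by induction | Not used |
| Injectivity and bijectivity | Lemmas A.1 and A.3 | Not used |
| Encoder image has interior | Assumed | Replaced by a dimension count |
| Zeros of polynomials | Zero sets of analytic functions | Counting roots |

## 2. Related Work

The statements we reprove are due to Ahuja et al. (2023). So is the idea of testing a coordinate against its $p$-th power, where $p$ is the degree of the decoder. The most concise earlier treatment of the affine stage that we know is by Zhang et al. (2023, Lemma 1), which is followed by Zhang, Li and Zheleva (2025, Lemma 6). These works also allow an unknown latent dimension. They take both decoders to have full rank, and so can express each vector of monomials through the other. In contrast, our Basis Lemma obtains that relation with no rank condition on the learned decoder, and we pass from it directly to the intervened latent.

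Independent support was proposed as a criterion for disentanglement by Wang and Jordan (2021) and Roth et al. (2022). The formula for the range of a linear mixture, which drives our Lemma 5.7, comes from the separation of bounded sources (Pham, 2000; Vrins et al., 2007). Cruces (2010) used product supports in place of statistical independence in that setting. Finally, Theorem 5.4 applies the classical observation that a coordinate of a polynomial automorphism is irreducible.

## 3. Setup: Autoencoders and Supports

A latent vector $z\in\mathbb R^d$ produces an observation $x=g(z)\in\mathbb R^n$. The latent has support $\mathcal Z$ in the observational data, and support $\mathcal Z^{(i)}$ under an intervention on $z_i$. Let $\Omega$ be the union of the supports of all available datasets. With one intervention, $\Omega=\mathcal Z\cup\mathcal Z^{(i)}$.

The learner chooses an encoder $f:\mathbb R^n\to\mathbb R^d$ and a decoder $h:\mathbb R^d\to\mathbb R^n$. We regard the representation $\hat z=f(g(z))$ as a function on $\Omega$. The reconstruction identity is

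$$h(\hat z)=g(z)\qquad\forall z\in\Omega.\tag{1}$$

No regularity is required of $f$.

The support of a group of coordinates is the corresponding projection of the joint support. Two coordinates have *independent support* if their joint support is the product of their individual supports. We use this property only through suprema, so it makes no difference whether closures are taken.

## 4. Stepping Stone: Two Bases of One Space

Fix $p\ge1$, and let $u(z)\in\mathbb R^q$ list the monomials in $z$ of degree at most $p$, including $1$.

**Assumption 4.1.** $\Omega$ has non-empty interior in $\mathbb R^d$.

**Assumption 4.2.** $g(z)=Gu(z)$, where $G\in\mathbb R^{n\times q}$ has full column rank.

**Constraint 4.3.** $h(y)=Hu(y)$ for some $H\in\mathbb R^{n\times q}$.

The original Constraint 4.3 also requires $f(g(\Omega))$ to have non-empty interior. We omit this non-collapse requirement throughout.

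**Basis Lemma.** *Under Assumptions 4.1 and 4.2, let $(f,h)$ solve (1) under Constraint 4.3. Then the entries of $u(z)$ and the entries of $u(\hat z)$ are two bases of the same space of functions on $\Omega$.*

The proof, in Appendix A.1, is a dimension count. The lemma lets us rewrite any polynomial of degree at most $p$ in $\hat z$ as a polynomial of degree at most $p$ in $z$. This is all we need for *do* interventions. The next consequence is needed only for Theorems 5.8 and 6.3.

**Theorem 4.4.** *Under the hypotheses of the Basis Lemma, $\hat z=Az+c$ on $\Omega$ for some invertible $A\in\mathbb R^{d\times d}$ and some $c\in\mathbb R^d$.*

## 5. Identification with Interventional Data

### 5.1. Identification with *do* interventions

A *do* intervention fixes one latent and lets the others follow some distribution:

$$z_i=z^*,\qquad z_{-i}\sim\mathbb P^{(i)}_{Z_{-i}}.\tag{2}$$

The learner, who need not know $i$ or $z^*$, picks an index $k$ and a value $z^\dagger$.

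**Constraint 5.1.** $\hat z_k=z^\dagger$ on $\mathcal Z^{(i)}$.

**Assumption 5.2.** The support of $\mathbb P^{(i)}_{Z_{-i}}$ has non-empty interior in $\mathbb R^{d-1}$.

**Theorem 5.3.** *Suppose Assumptions 4.1, 4.2 and 5.2 hold and the intervention follows (2). Every solution of (1) under Constraints 4.3 and 5.1 satisfies*

$$\hat z_k=ez_i+b\qquad\forall z\in\Omega$$

*for some $e\neq0$ and $b\in\mathbb R$. If these conditions hold for one intervention on each latent, then $\hat z=\Lambda\Pi z+c$ on $\Omega$, with $\Lambda$ invertible and diagonal and $\Pi$ a permutation matrix.*

The original statement does not list Assumption 5.2, but the assumption is introduced for that theorem and used in its proof. Some such condition is necessary. If $\mathcal Z^{(i)}$ were a single point, every coordinate of every encoder would be constant on it.

The proof is in Appendix A.2. To see the idea, take $z^*=z^\dagger=0$. The Basis Lemma makes $\hat z_k$ a polynomial in $z$. It vanishes when $z_i=0$, so $\hat z_k=z_iR$. The lemma also says that $\hat z_k^p=z_i^pR^p$ has degree at most $p$. The factor $z_i^p$ uses up that degree, so $R$ is constant.

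**Beyond full-rank decoders.** The factorization $\hat z_k=z_iR$ is available whenever $\hat z$ is a polynomial in $z$. For polynomial encoders, this lets us drop the rank and degree conditions.

**Theorem 5.4.** *Suppose Assumptions 4.1 and 5.2 hold, the intervention follows (2), and $g$ is a polynomial map with a polynomial left inverse. If polynomial maps $f,h$ of any degrees solve (1) under Constraint 5.1, then $\hat z_k=ez_i+b$ on $\Omega$ with $e\ne0$.*

No proof through affine identification can give this result. For example, take $g(z)=(z_1,z_2+z_1^2)$, $f=h=\mathrm{id}$, $i=k=1$ and $z^\dagger=z^*$. The hypotheses on the maps hold, yet $\hat z$ is not affine in $z$.

### 5.2. Perfect and imperfect interventions

Say that $K\subseteq\mathbb R^d$ *reaches its corners* if it lies in a box $\prod_j[\mu_j-w_j,\mu_j+w_j]$, with all $w_j>0$, whose vertices all belong to the closure of $K$.

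**Assumption 5.5.** $\mathcal Z^{(i)}$ reaches its corners. Under the intervention, $z_i$ and $z_j$ have independent support for all $j$ in some set $\mathcal S$ not containing $i$.

Ahuja et al. (2023) require the support to be bounded and to contain a small open cube at every corner of its bounding box. This implies our corner condition.

**Constraint 5.6.** Under the intervention, $\hat z_k$ and $\hat z_m$ have independent support for all $m$ in a chosen set $\mathcal S'$ not containing $k$.

**Lemma 5.7.** *Suppose $K$ reaches its corners, $a,b\in\mathbb R^d$, and $\{(a^\top z,b^\top z):z\in K\}$ is a Cartesian product. Then $a_jb_j=0$ for every $j$.*

**Theorem 5.8.** *Suppose Assumptions 4.1, 4.2 and 5.5 hold. Every solution of (1) under Constraints 4.3 and 5.6 satisfies $\hat z=Az+c$ on $\Omega$, with $A$ invertible. Row $k$ of $A$ has at most $d-|\mathcal S'|$ non-zero entries, and every row $m\in\mathcal S'$ is zero in those positions. A solution exists if $|\mathcal S'|\le|\mathcal S|$.*

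The proofs are in Appendix A.3. Over a product set, the supremum of a sum is the sum of the suprema. Over a centered box, the supremum of a linear form is a weighted $\ell_1$ norm. Together these force equality in the triangle inequality for both $a+b$ and $a-b$.

## 6. Extension to Observational Data & Independent Support

Lemma 5.7 does not mention interventions, so it also applies when $\Omega=\mathcal Z$.

**Assumption 6.1.** $\mathcal Z$ reaches its corners, and every two distinct coordinates of $z$ have independent support.

**Constraint 6.2.** Every two distinct coordinates of $\hat z$ have independent support.

**Theorem 6.3.** *Suppose Assumptions 4.1, 4.2 and 6.1 hold. Every solution of (1) under Constraints 4.3 and 6.2 satisfies $\hat z=\Lambda\Pi z+c$ on $\mathcal Z$, with $\Lambda$ invertible and diagonal and $\Pi$ a permutation matrix.*

The proof is in Appendix A.4. Constraint 4.3 is left implicit in the original statement, whose proof relies on it.

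## 7. Conclusions

In polynomial models, a *do* intervention identifies its target because the target divides the learned coordinate. This observation gives a direct proof of the theorem of Ahuja et al. (2023) with one hypothesis fewer, and it remains useful where affine identification fails. The guarantees based on independent support do use affine identification, after which they reduce to the triangle inequality.

---

## Appendix A. Proofs

**Preliminaries.** We use one standard fact repeatedly.

**Fact (V).** *A real polynomial that vanishes on a set with non-empty interior has all coefficients zero.*

*Proof.* The set contains a product of open intervals. Fix all variables but the last inside their intervals. The resulting polynomial in one variable has infinitely many roots, so its coefficients vanish. These coefficients are polynomials in the other variables, and we induct. ∎

### A.1. The Basis Lemma and affine identification

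**Proof of the Basis Lemma.** By (V), the $q$ entries of $u(z)$ are linearly independent functions on $\Omega$. Multiplying (1) by a left inverse $L$ of $G$ gives $u(z)=LH\,u(\hat z)$. So these $q$ independent functions lie in the span of the $q$ entries of $u(\hat z)$. That span therefore has dimension $q$, and both lists are bases of it. ∎

**Proof of Theorem 4.4.** This is the degree comparison of Ahuja et al. (2023), carried out in the variable $z$.

Fix $k$. By the Basis Lemma, $\hat z_k=P(z)$ and $\hat z_k^p=Q(z)$ on $\Omega$, where $P\neq0$ and $Q$ are polynomials of degree at most $p$. By (V), $P^p=Q$. Let $T$ be the top homogeneous part of $P$, of degree $m$. The part of $P^p$ of degree $mp$ is $T^p$, which is non-zero wherever $T$ is. Hence $mp\le p$, and $P$ is affine.

Thus $\hat z=Az+c$. The matrix $A$ is invertible because $1,\hat z_1,\dots,\hat z_d$ are linearly independent, being members of a basis. ∎

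### A.2. Identification under *do* interventions

**Proof of Theorem 5.3.** Put $t=z_i-z^*$ and $s=\hat z_k-z^\dagger$. We write polynomials in the variables $(t,z_{-i})$, since this shift does not change degrees.

1. *Rewrite.* Both $s$ and $s^p$ have degree at most $p$ in $\hat z$. By the Basis Lemma, there are polynomials $P,Q$ of degree at most $p$ with $s=P(t,z_{-i})$ and $s^p=Q(t,z_{-i})$ on $\Omega$. By (V), $Q=P^p$.

2. *Factor.* On $\mathcal Z^{(i)}$ we have $t=s=0$. By Assumption 5.2 and (V), $P(0,z_{-i})$ is the zero polynomial. So every monomial of $P$ contains $t$, and $P=tR$ for a polynomial $R$.

3. *Compare.* Now $Q=t^pR^p$. A non-constant monomial of $R^p$ would give a monomial of $Q$ of degree above $p$, so $R^p$ is constant. Then $R$ is continuous on $\mathbb R^d$ and takes at most two values, so it is a constant $e$.

Thus $\hat z_k-z^\dagger=e(z_i-z^*)$ on $\Omega$. Since $1$ and $\hat z_k$ are linearly independent, $e\ne0$.

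With one intervention on each latent, we obtain $\hat z_{k(i)}=e_iz_i+b_i$ with $e_i\ne0$ for every $i$. By (V), no two of these right-hand sides agree on $\Omega$. Hence $i\mapsto k(i)$ is a permutation. ∎

**Remark (discrete latents).** The proof of (V) needs only more values per coordinate than the degree. We applied (V) in degree at most $p^2$ on $\Omega$, and in degree at most $p$ on the interventional support of $z_{-i}$. So Theorem 5.3 still holds if these two sets merely contain product grids with $p^2+1$ and $p+1$ values per coordinate, respectively.

**Proof of Theorem 5.4.** Let $\ell$ be a polynomial left inverse of $g$, and put $\phi=f\circ g$ and $\psi=\ell\circ h$. By (1), $\psi(\phi(z))=z$ on $\Omega$. At an interior point of $\Omega$, the chain rule shows that $D\phi$ is invertible. By the inverse function theorem, $\phi(\Omega)$ has non-empty interior.

Step 2 above gives $\phi_k(z)-z^\dagger=(z_i-z^*)R(z)$ for a polynomial $R$. Therefore

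$$y_k-z^\dagger=\big(\psi_i(y)-z^*\big)\,R(\psi(y))$$

for $y\in\phi(\Omega)$, and by (V) this is an identity of polynomials.

Degrees of non-zero polynomials add under multiplication. Indeed, by (V), the top homogeneous part of one factor cannot vanish on the whole open set where that of the other is non-zero. Since the left side has degree one, one factor on the right is a non-zero constant $e$.

At $y=\phi(z)$, the two factors equal $z_i-z^*$ and $R(z)$. The first is not constant on $\Omega$, so $R=e$ on $\Omega$. ∎

### A.3. Identification under perfect and imperfect interventions

**Proof of Lemma 5.7.** Translating $K$ preserves the hypotheses, so center its box at the origin. Since $K$ reaches its corners,

$$\sigma(v):=\sup_{z\in K}v^\top z=\sum_jw_j|v_j|\qquad\forall v\in\mathbb R^d.$$

Since $(a^\top z,b^\top z)$ ranges over a product, $\sigma(a\pm b)=\sigma(a)+\sigma(\pm b)$. That is,

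$$\sum_jw_j\big(|a_j|+|b_j|-|a_j\pm b_j|\big)=0$$

for both signs. Every term is non-negative, so every term is zero. Hence $|a_j+b_j|=|a_j-b_j|$, and squaring gives $a_jb_j=0$. ∎

**Proof of Theorem 5.8.** Theorem 4.4 gives $\hat z=Az+c$ with $A$ invertible. Let $J$ be the set of positions in which row $k$ is non-zero. By Lemma 5.7 with $K=\mathcal Z^{(i)}$, the rows indexed by $\mathcal S'$ vanish on $J$. These rows are linearly independent and lie in a space of dimension $d-|J|$, so $|J|\le d-|\mathcal S'|$.

For existence, let $\Pi$ move coordinate $i$ to position $k$, and move $|\mathcal S'|$ coordinates from $\mathcal S$ to the positions in $\mathcal S'$. Since $Lg(z)=u(z)$ lists the coordinates of $z$, some linear $f$ satisfies $f(g(z))=\Pi z$. Together with $h=g\circ\Pi^{-1}$, it satisfies (1) and both constraints. ∎

### A.4. Identification under independent support

**Proof of Theorem 6.3.** Theorem 4.4 gives $\hat z=Az+c$ with $A$ invertible. By Lemma 5.7 with $K=\mathcal Z$, no two rows of $A$ are non-zero in the same column. There are $d$ non-zero rows and $d$ columns, so each row and each column has exactly one non-zero entry. Hence $A=\Lambda\Pi$. ∎
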